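# Sequential Probability Assignment in the Presence of Noise: The Exact Minimax Constant

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the leading term of the minimax regret for predicting an individual sequence under logarithmic loss, when the past is seen through a memoryless channel and the comparison class is an exponential family. Raginsky, Willett, Horn, Silva, and Marcia showed that mirror descent has regret $O(\log T)$ given a bounded unbiased estimator of the sufficient statistic. We show that the minimax regret is $(\kappa^*/2+o(1))\log T$, where $\kappa^*$ is given by a mixed $H^2/H^\infty$ filtering problem. Our assumptions allow unbounded noise. For finite input alphabets they hold for every channel that permits sublinear regret. The constant has a sharp threshold: at each parameter, it equals the normalized variance of the best unbiased estimator if and only if a certain noise covariance is at most $1/2$.

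## I. Introduction

In this paper, we study the price of observation noise in universal prediction. An arbitrary sequence $x_1,x_2,\ldots$ is sent through a known memoryless channel with outputs $z_1,z_2,\ldots$. At time $t$ the Forecaster, who has seen only $z^{t-1}$, assigns a density to $x_t$. Its logarithmic loss on the clean sequence is compared with that of the best member of a $d$-dimensional exponential family.

This is the filtering problem of Raginsky et al. [1]. Their main result against static strategies (Theorems 1 and 3 there) bounds the expected regret by
$$\frac{(K_0+M_0)^2}{H_0}(\log T+1).\tag{1}$$
Here $2K_0$ bounds an unbiased estimator of the sufficient statistic, $2M_0$ bounds the mean parameter, and $2H_0$ is a lower bound on the Fisher information. The minimax discussion in [1] invokes the lower bound of [2]. That bound lets the Environment choose among all suitably bounded strongly convex costs, so it does not apply to the log losses of a fixed family.

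### A. Contributions

*1)* We find the exact coefficient of $\log T$ in the minimax regret (Theorem 1). It is always smaller than the coefficient in (1). The estimator needs only a moment of order $p>2$.

*2)* We show that the constant lies between the Cramér–Rao constant of the noisy model and the normalized variance of the best unbiased estimator. We determine exactly when it equals the latter (Theorem 2).

*3)* For finite input alphabets, we show that either this formula applies or the regret is linear (Theorem 3).

Without noise, the answer $(d/2)\log T$ is classical [3], [4]. Kotłowski, Grünwald, and de Rooij [5] attain it by "flattening" the maximum likelihood prediction. The use of unbiased loss estimates for noisy individual sequences is due to Weissman and Merhav [6]. Later work on strongly convex costs [7], [8] improves the bound of [1] against time-varying strategies, but does not identify the static constant. We know of no earlier determination of that constant under noise.

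Several of our tools are borrowed. Flattening comes from [5]. Constraints of $H^\infty$ type on adaptive filters, and their combination with mean-square criteria, appear in [9], [10]. Our aggregation rule is a potential-based forecaster [11] in which curvature absorbs a second-order term, as in [12]. The converse uses a local Gaussian limit in the manner of Le Cam [13].

### B. Notation

Logarithms are natural. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for Hilbert-space and operator norms, and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. Adjoints carry a star, and $\oint F$ means $\frac1{2\pi}\int_{\mathbb R}F(\omega)\,d\omega$.

## II. Preliminaries

### A. Exponential families and noisy observations

Let $\mathsf X$ and $\mathsf Z$ be standard Borel spaces. Consider the densities
$$p_\theta(x)=\exp\{\langle\theta,\phi(x)\rangle-\Phi(\theta)\}$$
with respect to a finite measure $\nu$, where $\phi:\mathsf X\to\mathbb R^d$ is bounded and $J(\theta)=\nabla^2\Phi(\theta)\succ0$. Put $\ell(\theta,x)=-\log p_\theta(x)$. Let $\Lambda\subset\mathbb R^d$ be compact and convex, with nonempty interior.

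The channel acts on functions by $(Wg)(x)=\mathbb E[g(Z)\mid X=x]$. Under $\mathbb E_\theta$, the input $X$ has law $P_\theta$ and $Z$ is the channel output.

A strategy $q$ assigns arbitrary densities $q_t(\cdot\mid z^{t-1})$, as in [1, Sec. III-A]. Its regret and the minimax regret are
$$R_T(q;x^T)=\mathbb E\sum_{t=1}^T\log\frac1{q_t(x_t\mid z^{t-1})}-\min_{\theta\in\Lambda}\sum_{t=1}^T\ell(\theta,x_t),\qquad R_T^*=\inf_q\operatorname*{ess\,sup}_{x^T}R_T(q;x^T).$$
The expectation is over the noise, with $x^T$ fixed. Since densities are defined only almost everywhere, we may discard a fixed $\nu$-null set of inputs. On a discrete alphabet with $\nu$ of full support, nothing is discarded.

Fix $p>2$. Call $g$ *regular* if $W|g|^p$ is essentially bounded.

**Assumption 1.** There is a regular $h$ with $Wh=\phi$.

### B. Estimable functions

Fix $\theta$. Let $\mathcal H$ and $\mathcal Y$ be the Hilbert spaces of centered, square-integrable functions of $X$ and of $Z$. Then $W:\mathcal Y\to\mathcal H$ is a contraction, with adjoint $W^*f=\mathbb E_\theta[f(X)\mid Z]$. Let $\Pi$ be the orthogonal projection onto the span of the centered components of $\phi$.

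Call $f$ *estimable* if it lies in $\mathcal E=W\mathcal Y$. Its preimage of least norm, denoted $\bar f$, is its minimum-variance unbiased estimator. The excess variance
$$\mathfrak n(f)=\|\bar f\|^2-\|f\|^2$$
is a nonnegative quadratic form on $\mathcal E$.

**Assumption 2.** For each $\theta\in\Lambda$ and $f\in\operatorname{ran}\Pi$, the estimator $\bar f$ is a limit in $\mathcal Y$ of regular functions $g$ with $Wg=f$.

Assumption 2 is not needed for our upper bound. It follows from Assumption 1 if $\mathsf Z$ is finite, if $\mathsf X$ is finite (Theorem 3), or if $W$ is injective. The last case includes Gaussian noise added to an input with a positive density on a box.

**Definition 1.** A *frame* at $\theta$ is a vector $\hat\xi=(\hat\xi_1,\ldots,\hat\xi_m)^\top$ of regular functions in $\mathcal Y$ such that the functions $\xi_i=W\hat\xi_i$ are orthonormal and $\xi_1,\ldots,\xi_d$ span $\operatorname{ran}\Pi$. Its *noise matrix* is
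$$N=\operatorname{Cov}_\theta(\hat\xi(Z)-\xi(X))=\operatorname{Cov}_\theta\hat\xi(Z)-I.$$

In these coordinates, $\Pi=\operatorname{diag}(I_d,0)$.

### C. Averaging kernels

Our filters are weighted averages of the form $t^{-1}\sum_{s<t}k(s/t)\hat\xi(z_s)$. For $k\in L^2((0,1);\mathbb R^{m\times m})$, put
$$g(u)=e^{-u/2}k(e^{-u}),\qquad G(\omega)=\int_0^\infty g(u)e^{-i\omega u}\,du.\tag{2}$$
Then $k\mapsto g$ is an isometry, and $\int_0^1k=\int_0^\infty g(u)e^{-u/2}du$.

**Definition 2.** The kernel $k$ is *admissible* if it has a limit $k(1)$ at $1$ and
$$\Big(\int_0^1k\Big)\Pi=\Pi,\qquad\|I-G(\omega)\|\le1\ \text{ for almost all }\omega.\tag{3}$$
Its cost is
$$\operatorname{cost}(k,N)=\operatorname{tr}k(1)+\int_0^1\operatorname{tr}\big(k(r)Nk(r)^\top\big)\,dr.$$

The second condition in (3) is equivalent to $G+G^*\succeq G^*G$. The admissible set and the cost are convex. The running average $k\equiv\Pi$ is admissible, since $G=\Pi/(\frac12+i\omega)$. This is a known property of the Cesàro operator [14].

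**Lemma 1.** If $k$ is admissible, the operator $(\mathcal Kv)(t)=t^{-1}\int_0^tk(s/t)v(s)\,ds$ on $L^2(0,\infty)$ satisfies $\|I-\mathcal K\|\le1$. Moreover,
$$\operatorname{tr}k(1)=\oint\operatorname{tr}(G+G^*)\ge\int_0^1\operatorname{tr}(kk^\top).$$

*Proof:* Appendix A. ∎

## III. Filtering: Minimax Regret in the Presence of Noise

### A. The minimax constant

Define
$$\kappa(\theta)=\inf\{\operatorname{cost}(k,N):\ N\text{ is the noise matrix of a frame at }\theta,\ k\text{ is admissible}\},\qquad\kappa^*=\sup_{\theta\in\Lambda}\kappa(\theta).$$

For a finite-dimensional space $V$ with $\operatorname{ran}\Pi\subseteq V\subseteq\mathcal E$, let $N_V$ be the matrix of $\mathfrak n$ in an orthonormal basis of $V$ that begins with a basis of $\operatorname{ran}\Pi$.

**Lemma 2.** Under Assumptions 1 and 2, $\kappa(\theta)=\inf_V\inf_k\operatorname{cost}(k,N_V)$.

*Proof:* Appendix A. ∎

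Kernels can be padded with zeros, so for finite $\mathsf X$ we may take $V=\mathcal E$. In that case $\kappa(\theta)$ is the value of a single convex program.

**Theorem 1 (Exact regret against static strategies).**

(a) Under Assumption 1, for every $\varepsilon>0$ there are a horizon-independent strategy $q$ and a constant $C_\varepsilon$ such that, for all $T$ and $x^T$,
$$R_T(q;x^T)\le\frac{\kappa^*+\varepsilon}{2}\log T+C_\varepsilon .$$

(b) Under Assumptions 1 and 2,
$$\lim_{T\to\infty}\frac{R_T^*}{\log T}=\frac{\kappa^*}{2}.$$

*Proof:* Appendices B and C. ∎

The strategy has three layers. Local filters apply an admissible kernel near each point of a grid on $\Lambda$. An aggregation rule combines them over all starting times. Finally, a tilt of size $O(1/t)$ makes the leading cost the same for every input symbol.

**Remark 1.** Take the frame built from $h$ and the kernel $k\equiv I_d$. If $|h|\le2K_0$ and $J\succeq2H_0I$, then
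$$\frac{\kappa^*}2\le\frac12\max_{\theta\in\Lambda}\operatorname{tr}\big(J(\theta)^{-1}\operatorname{Cov}_\theta h(Z)\big)\le\frac{K_0^2}{H_0}<\frac{(K_0+M_0)^2}{H_0}.$$
For unbounded $h$, the bound in [1] involves $\mathbb E\max_{t\le T}|h(z_t)|^2$. It is therefore of order $\log^2T$ under Gaussian noise, while Theorem 1 remains logarithmic.

### B. A threshold for unbiased averaging

Let $I_Z(\theta)=\operatorname{Cov}_\theta\mathbb E_\theta[\phi(X)\mid Z]$ be the Fisher information of a noisy observation. Define
$$\kappa_{\rm CR}(\theta)=\operatorname{tr}(JI_Z^{-1}),\qquad\kappa_{\rm U}(\theta)=\inf_{Wh=\phi}\operatorname{tr}\big(J^{-1}\operatorname{Cov}_\theta h(Z)\big),$$
$$\rho(\theta)=\sup\{\langle\bar f_1,\bar f_2\rangle:\ f_1\in\operatorname{ran}\Pi,\ f_2\in\mathcal E\cap\ker\Pi,\ \|f_1\|,\|f_2\|\le1\}.$$
Thus $\rho$ measures how strongly the noise couples directions inside the model to directions outside it.

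**Theorem 2 (Threshold).** Under Assumptions 1 and 2, at every $\theta\in\Lambda$ we have $\kappa_{\rm CR}\le\kappa\le\kappa_{\rm U}$, and
$$\kappa=\kappa_{\rm U}\quad\text{if and only if}\quad\rho\le\tfrac12 .$$
If $0<\rho\le\frac12$, then $\kappa>\kappa_{\rm CR}$.

*Proof:* Appendix D. ∎

Above the threshold, the Forecaster lowers its regret by also predicting statistics that the comparison class ignores.

**Example 1.** Consider $d$ independent Bernoulli variables with means $\beta_i\in[b,1-b]$, each sent through a binary symmetric channel with crossover probability $\delta<1/2$. Put
$$\sigma(\beta)=\frac{\delta(1-\delta)}{(1-2\delta)^2\beta(1-\beta)}.$$
Products of standardized bits form an orthonormal basis of $\mathcal H$, and their unbiased estimators are also orthogonal. Hence $\rho=0$, and
$$R_T^*\sim\frac d2\,(1+\sigma(b))\log T.$$
For $b=\delta=0.1$ the coefficient is about $1.28d$, against about $22.8d$ in (1). □

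**Example 2.** Let $\mathsf X=\{0,1\}^2$ and $\phi(x)=x(1)+x(2)$, so that the bits have a common mean $\beta$. Only the second bit is corrupted. With $\sigma=\sigma(\beta)$, the same basis gives
$$\rho=\frac\sigma2,\qquad\kappa_{\rm U}=1+\frac\sigma2,\qquad\kappa_{\rm CR}=\frac{2(1+\sigma)}{2+\sigma}.$$
Hence $\kappa=1+\sigma/2$ exactly when $\sigma\le1$. At $\sigma=1$ we have $\kappa=3/2$ and $\kappa_{\rm CR}=4/3$. □

### C. Finite alphabets and time-varying strategies

**Theorem 3 (Finite input alphabets).** Let $\mathsf X$ be finite, with $\nu$ of full support, and let the channel be arbitrary. If $\phi=Wh$ for a bounded $h$, then $R_T^*\sim(\kappa^*/2)\log T$. Otherwise $R_T^*=\Theta(T)$.

*Proof:* Appendix E. ∎

**Corollary 1.** Suppose Assumption 1 holds with $h$ bounded, and $T\ge2$ is known. The strategy in Theorem 1(a) can be modified to keep its guarantee, with $C_\varepsilon$ independent of $T$, and also to have expected regret
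$$O\big(\log T+T^{1/3}V_T^{2/3}\log^{4/3}T\big)$$
against every $\theta^T\in\Lambda^T$, where $V_T=\sum_{t<T}|\theta_{t+1}-\theta_t|$.

*Proof:* Appendix F. ∎

**Remark 2.** This dynamic rate is due to Wang et al. [8]. The corollary shows only that it is compatible with the optimal static constant.

## IV. Conclusion

We have determined the leading term of the minimax regret for exponential families observed through noise. The result is asymptotic: $C_\varepsilon$ is not explicit, and our strategy lacks the fixed per-round complexity of mirror descent. We also require $\phi$ to be bounded. Above the threshold of Theorem 2, we do not know a closed form for $\kappa$.

## Appendix

### A. Proofs of Lemmas 1 and 2

The unitary map $v\mapsto e^{u/2}v(e^u)$ turns $\mathcal K$ into convolution with $g$. Hence $\|I-\mathcal K\|\le1$.

The function $\operatorname{tr}g(|u|)$ has Fourier transform $\operatorname{tr}(G+G^*)\ge0$. By Parseval's identity,
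$$\oint e^{-\delta|\omega|}\operatorname{tr}(G+G^*)=\int_{\mathbb R}\frac{\delta\operatorname{tr}g(|u|)}{\pi(\delta^2+u^2)}\,du\longrightarrow\operatorname{tr}k(1)\qquad(\delta\downarrow0).$$
Monotone convergence and $G+G^*\succeq G^*G$ complete the proof of Lemma 1.

For Lemma 2, note that the functions $\xi_i$ of any frame span a space $V$ with $N\succeq N_V$. Conversely, take an orthonormal basis $\xi$ of $V$ as in the definition of $N_V$. Approximate each $\bar\xi_i$ by regular functions $g_i\in\mathcal Y$. For $i\le d$, Assumption 2 lets us keep $Wg_i=\xi_i$. For $i>d$, truncate and center. Orthonormalize the $Wg_i$ by Gram–Schmidt and apply the same transformation to the $g_i$. The resulting frames have noise matrices tending to $N_V$. ∎

### B. Proof of Theorem 1(a)

Fix $\varepsilon\in(0,1)$. A small number $\alpha$ will be chosen below. Constants $C_0$ depend only on the model and $\varepsilon$, while constants $C,C_1$ may also depend on $\alpha$. We prove the bound with $5\varepsilon$ in place of $\varepsilon$.

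*1) A continuous family of frames and kernels.* Let $\mathcal V$ be a finite-dimensional space of regular functions containing $1$ and the components of $h$. Choose a basis $1,\psi_1,\ldots,\psi_m$ of $W\mathcal V$ with $\psi_i=\phi_i$ for $i\le d$.

Centering and Gram–Schmidt under $P_\vartheta$ turn $\psi$ into a vector $\xi_\vartheta$. Its least-norm preimage in $\mathcal V$ is a frame $\hat\xi_\vartheta$, with noise matrix $N_\vartheta$. All coefficients are continuous in $\vartheta$. Hence $\kappa_{\mathcal V}(\vartheta)=\inf_k\operatorname{cost}(k,N_\vartheta)$ is upper semicontinuous.

Padding kernels with zeros and changing basis shows that $\kappa_{\mathcal V}(\vartheta)$ is at most any cost attained with a frame contained in $\mathcal V$. The open sets $\{\kappa_{\mathcal V}<\kappa^*+\varepsilon\}$ therefore increase with $\mathcal V$ and cover $\Lambda$. By compactness, one $\mathcal V$ suffices, and we fix it.

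A partition of unity and convexity now give admissible kernels $k_\vartheta$ of cost at most $\kappa^*+\varepsilon$. They are convex combinations, with continuous weights, of finitely many fixed kernels.

The admissible kernel $2r\Pi$ has $G=2\Pi/(\frac32+i\omega)$, so it satisfies $G^*G=\frac23(G+G^*)$. Replace $k_\vartheta$ by $(1-3\gamma)k_\vartheta+3\gamma\cdot2r\Pi$, with $\gamma\in(0,\frac13)$ so small that the cost stays at most $\kappa^*+2\varepsilon$. Lemma 1 and Cauchy–Schwarz give
$$\|\mathcal Kv\|^2\le2(1-\gamma)\langle\mathcal Kv,v\rangle,\qquad\|\mathcal K^*v\|^2\le2\langle\mathcal Kv,v\rangle,\qquad\|\mathcal K\|\le2.\tag{4}$$

Dropping the subscript $\vartheta$ on the right, put $M=\int_0^1k^\top k$, $n=\hat\xi(Z)-\xi(x)$, and
$$c_\vartheta(x)=\xi(x)^\top k(1)\xi(x)+\mathbb E[n^\top Mn\mid X=x].$$
This function is bounded and is continuous in $\vartheta$ uniformly in $x$. Also,
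$$\mathbb E_\vartheta c_\vartheta=\operatorname{cost}(k_\vartheta,N_\vartheta)\le\kappa^*+2\varepsilon.\tag{5}$$

*2) The local filter.* Fix $\vartheta\in\Lambda$. All estimates below are uniform in $\vartheta$. Let $\Psi(a)=\log\mathbb E_\vartheta e^{\langle a,\xi\rangle}$. Choose $R\in(0,\alpha]$ so that $\|\nabla^2\Psi(a)-I\|\le\alpha$ for $|a|\le R$. On this ball, $\chi(a)=\nabla\Psi(a)-a$ is $\alpha$-Lipschitz.

Compress $\mathcal K$ to step functions:
$$K_{ts}=\int_{t-1}^t\int_{s-1}^s\frac{k(s'/t')}{t'}\,1_{\{s'<t'\}}\,ds'\,dt'.$$
The lower triangular block matrix $K$ inherits (4). Its definition and Jensen's inequality give
$$\sum_sK_{ts}\Pi=\Pi,\qquad\sum_s\|K_{ts}\|\le C_0,\qquad K_{tt}=\frac{k(1)+o(1)}{2t},$$
$$\sum_s\|K_{ts}\|^2\le\frac{C_0}t,\qquad\sum_tK_{ts}^\top K_{ts}\preceq\frac M{s-1}\quad(s\ge2).\tag{6}$$

There is also a $\delta>0$ such that, for sequences with $|v_s|\le2\sup|\xi|$,
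$$\Big|\sum_{s\le t}v_s\Big|\le\delta t\ \text{ for all }t\quad\Longrightarrow\quad|(Kv)_t|\le R/4\ \text{ for all }t.\tag{7}$$
To see this, approximate $k$ in $L^1$ by a continuously differentiable kernel and integrate by parts.

The filter started at time $\tau\ge1$ computes, for $t>\tau$,
$$b_t=\sum_{\tau<s<t}K_{ts}\big(\hat\xi(z_s)-\chi(a_s)\big),\qquad a_t=\text{the projection of }b_t\text{ onto }\{|a|\le R\}.$$
It predicts with the density $p_\vartheta e^{\langle a_t,\xi\rangle-\Psi(a_t)}$.

**Lemma 3.** Let $\alpha$ be small enough. Suppose $p_\theta=p_\vartheta e^{\langle u,\xi\rangle-\Psi(u)}$, where $u=\Pi u$ and $|u|\le\alpha R$. Put $v_t=\xi(x_t)-\mathbb E_\theta\xi$ for $\tau<t\le T$, and $v_t=0$ otherwise. If $v$ satisfies the hypothesis of (7), the filter's expected regret against $\theta$ on $(\tau,T]$ is at most
$$\sum_{\tau<t\le T}\frac{c_\vartheta(x_t)+\varepsilon}{2t}+C_1\tau|u|^2+C.$$

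*Proof:* For $\tau<t\le T$, define
$$n_t=\hat\xi(z_t)-\xi(x_t),\qquad\zeta_t=\sum_{\tau<s<t}K_{ts}n_s,\qquad e_t=b_t-u,$$
$$w_t=\chi(a_t)-\chi(u),\qquad y_t=K_{tt}(u+v_t-w_t).$$
For $t\le\tau$, put $w_t=u$ and $e_t=\zeta_t=y_t=0$. Since $\mathbb E_\theta\xi=u+\chi(u)$, the filter's input at time $s>\tau$ is $u+v_s-w_s+n_s$. Since $\sum_sK_{ts}u=u$, it follows that
$$e_t=(Kv)_t-(Kw)_t+\zeta_t-y_t\qquad(\tau<t\le T).\tag{8}$$

We first bound the effect of the projection. We have $|w_s|\le2\alpha R$ and $|y_t|\le C/t$. For small $\alpha$, (7) and (8) thus give $|b_t-\zeta_t|\le3R/4$ once $t$ exceeds a constant. For such $t$,
$$|a_t-b_t|\le(|\zeta_t|-R/4)_+\le C|\zeta_t|^p.$$
The $n_s$ are independent and centered, with bounded $p$th moments. The Marcinkiewicz–Zygmund inequality and (6) give $\mathbb E|\zeta_t|^p\le Ct^{-p/2}$. Hence $\sum_t\mathbb E|a_t-b_t|\le C$.

Since $|a_t-u|\le|e_t|$, the regret in round $t$ satisfies
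$$\Psi(a_t)-\Psi(u)-\langle a_t-u,\xi(x_t)\rangle\le\tfrac{1+\alpha}2|e_t|^2-\langle e_t,v_t\rangle+C|a_t-b_t|.$$
For random sequences write $\|e\|^2=\mathbb E\sum_{t\le T}|e_t|^2$. Put
$$A=2\langle Kv,v\rangle\ge0,\qquad S^2=(1-\gamma)A+\|\zeta\|^2,\qquad D=1+\sqrt\tau|u|.$$
The sequence $v$ is deterministic and $\zeta$ is centered. By (4) and (8), the expected regret is therefore at most
$$\tfrac{1+\alpha}2\|e\|^2-\tfrac12A+\sqrt A\,\|w\|+\mathbb E\sum_t\langle y_t,v_t\rangle+C.\tag{9}$$

For the same reasons, $\|e\|\le S+2\|w\|+C$. Also $\|w\|\le\alpha\|e\|+D$ and $\sqrt A\le2S$. Thus $\|e\|\le(S+CD)/(1-2\alpha)$. By Young's inequality, the first three terms of (9) total at most
$$(\tfrac12+C_0\alpha)S^2-\tfrac12A+CD^2\le(\tfrac12+C_0\alpha)\|\zeta\|^2+CD^2,$$
provided $\alpha$ is small relative to $\gamma$.

By (6), $\|\zeta\|^2\le\sum_{\tau<t\le T}t^{-1}\mathbb E[n_t^\top Mn_t]+C$. Finally, $u$, $w_t$, and $\mathbb E_\theta\xi$ have norm at most $C_0\alpha$, so
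$$\langle y_t,v_t\rangle\le\frac{\xi(x_t)^\top k(1)\xi(x_t)+C_0\alpha+o(1)}{2t}.$$
Taking $\alpha$ small proves the lemma. ∎

*3) Aggregation.* Extend the notation $p_\eta$ and $\ell(\eta,x)$ to the exponential family with statistic $\psi$, identifying $\theta$ with $(\theta,0)\in\mathbb R^m$. Let $\mathsf D$ be the set of points within distance $1$ of $\Lambda$. Choose $\lambda>0$ such that $\nabla_\eta^2\ell\succeq4\lambda I$ on $\mathsf D$. The parameters of a local filter lie within $C_0\alpha$ of $\vartheta$, and hence in $\mathsf D$.

**Lemma 4.** Consider countably many experts $\eta_{t,i}\in\mathsf D$, each a function of $z^{t-1}$, with prior probabilities $\pi_i>0$. There are $\eta_t\in\mathsf D$, functions of $z^{t-1}$, such that for every $i$,
$$\mathbb E\sum_{t\le T}\big[\ell(\eta_t,x_t)-\ell(\eta_{t,i},x_t)+\lambda|\eta_t-\eta_{t,i}|^2\big]\le C_0/\pi_i.$$

*Proof:* Let $U(y)=\int_{-\infty}^y(1+\max\{-s,0\})^{1-p}ds$. It is finite because $p>2$, and $U(y)\ge\max\{y,0\}$. The ratio $U'(y+s)/U'(y)$ lies between $(1+|s|)^{1-p}$ and $(1+|s|)^{p-1}$. Integrating gives
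$$U(y+s)\le U(y)+U'(y)\big(s+C_0(s^2+|s|^p)\big).$$

Let $\hat\psi$ be regular with $W\hat\psi=\psi$. Put $\hat g_t=\mathbb E_{\eta_t}\psi-\hat\psi(z_t)$, an unbiased estimate of $\nabla\ell(\eta_t,x_t)$. For $\beta\in(0,1]$, define
$$d_{t,i}=\eta_t-\eta_{t,i},\qquad Y_{t,i}=\beta\sum_{s\le t}\big(\langle\hat g_s,d_{s,i}\rangle-\lambda|d_{s,i}|^2\big).$$
Let $\eta_t$ be the average of the experts with weights proportional to $\pi_iU'(Y_{t-1,i})$. Then $\sum_i\pi_iU'(Y_{t-1,i})d_{t,i}=0$.

The conditional second and $p$th absolute moments of $Y_{t,i}-Y_{t-1,i}$ are at most $C_0\beta^2|d_{t,i}|^2$. For small $\beta$, the drift $-\beta\lambda|d_{t,i}|^2$ absorbs them, so $\sum_i\pi_iU(Y_{t,i})$ is a supermartingale. Hence $\mathbb EY_{T,i}\le U(0)/\pi_i$. The lemma now follows from
$$\ell(\eta_t,x_t)-\ell(\eta_{t,i},x_t)\le\langle\nabla\ell(\eta_t,x_t),d_{t,i}\rangle-2\lambda|d_{t,i}|^2.\qquad∎$$

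*4) Flattening.* Define $c_\eta$ for $\eta\in\mathsf D$ by projecting $\eta$ onto $\Lambda$. Our strategy is
$$q_t(x)\propto p_{\eta_t}(x)\exp\{c_{\eta_t}(x)/(2t)\}.$$
With $F(\eta,x)=\mathbb E_\eta c_\eta-c_\eta(x)$, it satisfies
$$-\log q_t(x)\le\ell(\eta_t,x)+\frac{F(\eta_t,x)}{2t}+\frac{C_0}{t^2}.\tag{10}$$
Boundedness and uniform continuity give $F(\eta,x)\le F(\vartheta,x)+\varepsilon+C_0|\eta-\vartheta|$. So, for small $\alpha$, whenever expert $i$ is running a local filter centered at $\vartheta$,
$$\frac{F(\eta_t,x_t)}{2t}\le\frac{\mathbb E_\vartheta c_\vartheta-c_\vartheta(x_t)+2\varepsilon}{2t}+\lambda|\eta_t-\eta_{t,i}|^2+\frac{C_0}{t^2}.\tag{11}$$
We now fix $\alpha$, and with it $R$, $\delta$, and $C_1$.

*5) The experts.* An expert is a triple $(\tau,\eta^\circ,\vartheta)$. Here $\tau=j^3$ for an integer $j\ge1$, and $\eta^\circ$ and $\vartheta$ range over finite nets of $\mathsf D$ and $\Lambda$. The expert plays $\eta^\circ$ through time $\tau$ and then runs the local filter centered at $\vartheta$. Its prior probability is proportional to $j^{-2}$, so its cost in Lemma 4 is at most $C\tau^{2/3}$.

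Fix $x^T$ and $\theta\in\Lambda$. Let $\tau_0$ be the last $t\le T$ for which
$$\Big|\sum_{s\le t}(\psi(x_s)-\mathbb E_\theta\psi)\Big|>\delta't,$$
with $\tau_0=0$ if there is none. Let $\tau$ be the least cube exceeding $\tau_0$, so that $\tau-\tau_0\le3\tau^{2/3}$. Partial sums over $(\tau,t]$, $t\le T$, have norm at most $2\delta't$. For a small enough constant $\delta'$, the hypothesis of (7) therefore holds for every $\vartheta$.

Move $\theta$ a distance $\sigma\le1$ in the direction of the sum at $\tau_0$. This lowers its loss on $[1,\tau_0]$ by at least $\tau_0(\sigma\delta'-C_0\sigma^2)$. Take $\sigma$ small and the net of $\mathsf D$ fine. Then some $\eta^\circ$ gains at least $c\tau_0$ over $\theta$ on that interval, for a constant $c>0$.

Take the net of $\Lambda$ so fine that the point $\vartheta$ nearest to $\theta$ has $|u|\le\alpha R$ and $C_1|u|^2\le c/2$. Neither net depends on $T$, $x^T$, or $\theta$.

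Apply Lemmas 3 and 4, (10), and (11) to this expert. The terms $c_\vartheta(x_t)$ cancel, as do the terms $\lambda|\eta_t-\eta_{t,i}|^2$. By (5), the regret against $\theta$ is at most
$$\frac{\kappa^*+5\varepsilon}2\log T-\frac{c\tau}2+C\tau^{2/3}+C\log\tau+C.$$
The terms involving $\tau$ are bounded above uniformly in $\tau$. ∎

### C. Proof of Theorem 1(b)

Fix $\theta_0\in\Lambda$ and work in the spaces $\mathcal H,\mathcal Y$ at $\theta_0$. By part (a), it suffices to show that $\liminf R_T^*/\log T\ge\kappa(\theta_0)/2$.

For an integer $L\ge2$, let $\mathbf H=L^2([1,L];\mathcal H)$ and $\mathbf Y=L^2([1,L];\mathcal Y)$. Define the positive operator
$$(Bf)(s)=L^{-1}\Pi\int_1^Lf(t)\,dt.$$
Call $f\in\mathbf H$ *elementary* if it is a finite sum of products of a continuous function of time and a bounded element of $\mathcal H$. Such functions are dense.

Consider the following game. The minimizer chooses a Hilbert–Schmidt operator $C:\mathbf Y\to\mathbf H$ that is causal, meaning that its kernel $C(s,t)$ vanishes for $t>s$. The maximizer chooses a self-adjoint finite-rank operator $\Delta$ on $\mathbf H$, with elementary range and all eigenvalues greater than $-1$. With $K=CW^*$, put
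$$\Upsilon(C,\Delta)=\|C\|_{\rm HS}^2+\operatorname{tr}B+\operatorname{tr}\big[\Delta(K^*K-K-K^*+B)\big],\qquad v_L=\sup_\Delta\inf_C\Upsilon(C,\Delta).$$
The next two lemmas complete the proof.

**Lemma 5.** $\liminf_TR_T^*/\log T\ge v_L/(2\log L)$.

*Proof:* *1) A Gaussian calculation.* Fix $\Delta$. Choose orthonormal elementary functions $f=(f_1,\ldots,f_m)^\top$ whose span contains the ranges of $\Delta$ and $B$. Identify these two operators with matrices. Let $U_s$ be the Gram matrix of $f(s)$ in $\mathcal H$. Let $\Gamma_s$ be the integral over $[1,s]$ of the Gram matrix of $W^*f(t)$, so that $0\preceq\Gamma_s\preceq I$.

Let $S\sim\mathcal N(0,I)$ be the sum of $S_s\sim\mathcal N(0,\Gamma_s)$ and an independent Gaussian vector. For a positive smooth $F$ with $\mathbb EF(S)=1$, define
$$\mathcal I(F)=\mathbb E[F(S)S^\top BS]-\int_1^L\mathbb E\,\frac{|U_s^{1/2}\mathbb E[\nabla F(S)\mid S_s]|^2}{\mathbb E[F(S)\mid S_s]}\,ds.\tag{12}$$

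First let $F$ be the density of $\mathcal N(0,I+\Delta)$ relative to $\mathcal N(0,I)$. Then $\nabla\log F(S)=\Delta(I+\Delta)^{-1}S$. Under the law tilted by $F$, the vector $S_s$ has covariance $\Gamma_s+\Gamma_s\Delta\Gamma_s$, and the cross-covariance of $\nabla\log F(S)$ with $S_s$ is $\Delta\Gamma_s$. The tilted conditional mean of $\nabla\log F(S)$ is therefore $H_sS_s$, where $H_s=\Delta(I+\Gamma_s\Delta)^{-1}$. So the integral in (12) equals
$$a:=\int_1^L\operatorname{tr}\big[U_sH_s(\Gamma_s+\Gamma_s\Delta\Gamma_s)H_s^\top\big]ds=\int_1^L\operatorname{tr}[U_sH_s\Gamma_s\Delta]\,ds.$$

Define a causal operator by $C(s,t)y=f(s)^\top H_s\langle W^*f(t),y\rangle$ for $t<s$. Then $(Kf_j)(s)$ is the $j$th entry of $f(s)^\top H_s\Gamma_s$. The two expressions for $a$ give
$$\|C\|_{\rm HS}^2+\operatorname{tr}(\Delta K^*K)=a,\qquad\operatorname{tr}(\Delta K)=a.$$
Hence $\mathcal I(F)=\operatorname{tr}[(I+\Delta)B]-a=\Upsilon(C,\Delta)$.

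Now replace $F$ by $F_j\propto F\chi(\cdot/j)^2+1/j$, where $\chi$ is a smooth, compactly supported cutoff equal to $1$ near $0$. The functions $|\nabla F_j|^2/F_j$ are bounded by a fixed multiple of $F(S)(1+|S|^2)$. Conditional Cauchy–Schwarz and dominated convergence give $\mathcal I(F_j)\to\mathcal I(F)$.

It thus suffices to prove the lower bound $\mathcal I(F)/(2\log L)$ when $F$ is bounded away from $0$ and $\infty$ and has bounded derivatives of every order. Fix such an $F$.

*2) One epoch.* Condition on $x^n$, and suppose its maximum likelihood parameter $\theta$ lies in the interior of $\Lambda$. Put $f_\theta=f-\mathbb E_\theta f$ and
$$S^{(n)}=n^{-1/2}\sum_{n<t\le Ln}f_\theta(t/n,x_t).$$
Draw $x_{n+1},\ldots,x_{Ln}$ with density proportional to $F(S^{(n)})$ relative to independent draws from $P_\theta$. We claim that for every strategy the expected increase in regret is at least $\mathcal I(F)/2-o(1)$ as
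$$n\to\infty,\qquad\theta\to\theta_0,\qquad\sqrt n\operatorname{dist}(\theta,\partial\Lambda)\to\infty.\tag{13}$$
In this step, $\mathbb E$ refers to the untilted law. Under it, $S^{(n)}$ converges in distribution to $S$, so $\mathbb EF(S^{(n)})\to1$.

The increase in regret is the Forecaster's excess loss over $\theta$ during the epoch, plus
$$\max_{\theta'\in\Lambda}\sum_{t\le Ln}[\ell(\theta,x_t)-\ell(\theta',x_t)]\ge0.\tag{14}$$
The score at $\theta$ of the first $n$ symbols vanishes. In (14), substitute
$$\theta'=\theta+(Ln)^{-1}J(\theta_0)^{-1}\sum_{n<t\le Ln}(\phi(x_t)-\mathbb E_\theta\phi).$$
By (13), this point lies in $\Lambda$ with probability tending to $1$. Taylor expansion gives the value $\frac12S^{(n)\top}BS^{(n)}+o_P(1)$. By Fatou's lemma, the tilted expectation of (14) is at least $\frac12\mathbb E[F(S)S^\top BS]-o(1)$.

Next, let $\mathbb E_t$ denote conditioning on $z_{n+1},\ldots,z_{t-1}$. Under the tilted law, the conditional density of $x_t$ relative to $P_\theta$ is
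$$\frac{\mathbb E_t[F(S^{(n)})\mid x_t=x]}{\mathbb E_tF(S^{(n)})}=1+\frac{f_\theta(t/n,x)^\top\mathbb E_t\nabla F(S^{(n)})}{\sqrt n\,\mathbb E_tF(S^{(n)})}+O(1/n),$$
uniformly in all arguments. The Forecaster's conditional expected gain over $\theta$ is at most the relative entropy of this law from $P_\theta$. Expanding the relative entropy, its tilted expectation is
$$\frac1{2n}\left(\mathbb E\,\frac{|U_{t/n}^{1/2}\mathbb E_t\nabla F(S^{(n)})|^2}{\mathbb E_tF(S^{(n)})}+o(1)\right),\tag{15}$$
uniformly in $t$.

Let $t/n\to s$. The vector $\mathbb E_tS^{(n)}$ is a sum of independent centered terms of size $O(n^{-1/2})$, with total covariance tending to $\Gamma_s$. It therefore converges in distribution to $S_s$.

Conditionally on the observations, $S^{(n)}-\mathbb E_tS^{(n)}$ is also such a sum. Its conditional covariance tends in probability to $I-\Gamma_s$, by the law of large numbers. Apply Lindeberg's central limit theorem conditionally to $F$ and $\nabla F$. It shows that the expectation in (15) converges to the integrand in (12). Summing over $t$ by bounded convergence proves the claim.

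*3) Many epochs.* An i.i.d. input from any $P_\theta$, $\theta\in\Lambda$, shows that $R_T^*\ge0$. We may thus assume $\mathcal I(F)>0$. Fix $0<\varepsilon<\min\{1,\mathcal I(F)\}$.

By the claim, there is a closed ball $\mathsf B\subset\operatorname{Int}\Lambda$, near $\theta_0$, with the following property. For all large $n$, an epoch starting with $\theta\in\mathsf B$ adds at least $(\mathcal I(F)-\varepsilon)/2$ to the expected regret.

Draw the first $n_1$ symbols independently from the distribution at the center of $\mathsf B$. Then use epochs $(n_1L^j,n_1L^{j+1}]$. If the current maximum likelihood parameter over $\Lambda$ lies in $\mathsf B$, use the tilted law. Otherwise, and in a final incomplete epoch, draw independently using that parameter. Untilted stretches add nonnegative expected regret, by Gibbs' inequality and (14).

Since $F$ is bounded above and below, a tilted epoch starting at $n$ moves the empirical mean of $\phi$ by $O(n^{-1/2})$ in expectation. These movements and the initial sampling error sum to $O(n_1^{-1/2})$. The set $\nabla\Phi(\mathsf B)$ is a neighborhood of the initial population mean. For large $n_1$, Markov's inequality thus shows that all epochs start in $\mathsf B$ with probability at least $1-\varepsilon$.

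The input is generated without reference to the noise, and its law has a density with respect to $\nu^T$. Hence
$$R_T^*\ge(1-\varepsilon)\frac{\mathcal I(F)-\varepsilon}2\left(\frac{\log(T/n_1)}{\log L}-1\right).$$
Let $T\to\infty$ and then $\varepsilon\to0$. ∎

**Lemma 6.** $\liminf_Lv_L/\log L\ge\kappa(\theta_0)$.

*Proof:* Suppose $v_L/\log L\to v<\infty$ along a subsequence.

*1) Duality.* The payoff is affine in $\Delta$ and continuous in $C$. It is convex in $C$ because $I+W^*\Delta W\succeq0$. We use the standard minimax argument [15]. Given finitely many $\Delta$ and any $\varepsilon>0$, finite-dimensional separation gives a $C$ with payoff at most $v_L+\varepsilon$ against all of them. The sublevel sets are weakly closed, and those for $\Delta=0$ are weakly compact. So one causal $C$ satisfies $\Upsilon(C,\Delta)\le v_L$ for every $\Delta$.

Put $Q=K+K^*-K^*K-B$. Taking $\Delta$ to be large multiples of rank-one projections shows that $Q\succeq0$. Letting $\Delta$ approach negatives of finite-rank projections gives
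$$\|C\|_{\rm HS}^2+\operatorname{tr}B+\operatorname{tr}Q\le v_L.$$
With $\Omega=(I-W^*W)^{1/2}$, we have $\|C\Omega\|_{\rm HS}^2=\|C\|_{\rm HS}^2-\|K\|_{\rm HS}^2$. Therefore
$$(I-K)^*(I-K)\preceq I-B,\qquad\|C\|_{\rm HS}^2\le v_L,\qquad\operatorname{tr}(K+K^*)+\|C\Omega\|_{\rm HS}^2\le v_L.\tag{16}$$

*2) Averaging over scales.* Let $l=\log L$. Transfer all operators to $[0,l]$ by the unitary map $f\mapsto e^{u/2}f(e^u)$, keeping their names. Define
$$c_L(u)=\frac1l\int_0^{l-u}C(u'+u,u')\,du'\quad(0\le u\le l),$$
and $c_L(u)=0$ for $u>l$. Let $g_L=c_LW^*$, with Fourier transform $G_L$. By Cauchy–Schwarz,
$$\int\|c_L\|_{\rm HS}^2\le v_L/l,\qquad\int\|c_L\Omega\|_{\rm HS}^2\le\|C\Omega\|_{\rm HS}^2/l.$$

On the complexified spaces, $G_L(\omega)=E_\omega^*KE_\omega$, where $E_\omega y=l^{-1/2}e^{i\omega u}y$ is an isometry. Hence $\|I-G_L\|\le1$. Applying Plancherel's identity to the eigenfunctions of the positive operator $K+K^*$ gives $\oint\operatorname{tr}(G_L+G_L^*)=\operatorname{tr}(K+K^*)/l$.

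For a unit vector $y\in\operatorname{ran}\Pi$, let $f(u)=e^{u/2}y$. By (16),
$$\|(I-K)f\|^2\le(L-1)-(L-1)^2/L\le1.$$
It follows that
$$\Big\|y-\int_0^\infty e^{-u/2}g_L(u)y\,du\Big\|=\frac1l\Big\|\int_0^le^{-u/2}((I-K)f)(u)\,du\Big\|\le\frac1l.$$

Take a weak subsequential limit $c$ of $c_L$ in the Hilbert–Schmidt-valued $L^2$ space. Let $g=cW^*$, with transform $G$. Then
$$\|I-G\|\le1,\qquad\int_0^\infty e^{-u/2}g(u)\Pi\,du=\Pi,\qquad\oint\operatorname{tr}(G+G^*)+\int\|c\Omega\|_{\rm HS}^2\le v.\tag{17}$$
Indeed, the first constraint defines a closed convex set. On that set $G+G^*\succeq0$, so the trace integral is a supremum of continuous linear functionals. It is thus weakly lower semicontinuous.

*3) Reduction to finite dimension.* Give $\mathcal E$ the Hilbert norm $\|\bar f\|=\|(WW^*)^{-1/2}f\|$. Since $g^*=Wc^*$, the operator $g(u)^*$ is Hilbert–Schmidt from $\mathcal H$ to $\mathcal E$, with Hilbert–Schmidt norm at most $\|c(u)\|_{\rm HS}$. For any orthonormal basis $(e_i)$ of $\mathcal H$,
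$$\sum_i\mathfrak n(g^*e_i)\le\|c\|_{\rm HS}^2-\|g\|_{\rm HS}^2=\|c\Omega\|_{\rm HS}^2.\tag{18}$$

Let $\mathcal H_i$ be the spectral subspace of $WW^*$ for $(2^{-i-1},2^{-i}]$, $i\ge0$. If $f$ has components $f_i\in\mathcal H_i$, its squared norm in $\mathcal E$ is within a factor $2$ of $\sum_i2^i\|f_i\|^2$. Choose an orthonormal basis of each $\mathcal H_i$. Let $P_j$ project onto the first $j$ basis vectors (or all, if there are fewer) of each of the first $j$ subspaces. On $\mathcal E$, the $P_j$ are uniformly bounded and converge strongly to $I$.

Since $\Pi$ is bounded on $\mathcal E$, the same holds for
$$A_j=\Pi+(I-\Pi)P_j(I-\Pi).$$
On $\mathcal H$, each $A_j$ is a self-adjoint contraction that fixes $\operatorname{ran}\Pi$. Its range $V_j\subseteq\mathcal E$ is finite-dimensional.

Regard $g_j=A_jgA_j$ as a matrix function on $V_j$. Its transform satisfies
$$G_j+G_j^*\succeq A_jG^*GA_j\succeq G_j^*G_j,\qquad\operatorname{tr}(G_j+G_j^*)\le\operatorname{tr}(G+G^*).$$
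The middle identity in (17) also holds for $g_j$.

Extend $g_j$ to $u<0$ by $g_j(-u)^\top$. The extension has the integrable transform $G_j+G_j^*$. So it has a continuous version, with value $\oint(G_j+G_j^*)$ at $0$. Through (2), $g_j$ therefore defines an admissible kernel $k_j$, and
$$\operatorname{cost}(k_j,N_{V_j})\le\oint\operatorname{tr}(G+G^*)+\int_0^\infty\sum_i\mathfrak n(A_jg^*A_je_i)\,du.$$

Sums of this form do not depend on the basis. Choosing one that diagonalizes $A_j$ bounds the last sum by $\sum_i\mathfrak n(A_jg^*e_i)$. By dominated convergence, the integral of this bound tends to $\int\sum_i\mathfrak n(g^*e_i)$. Now (17), (18), and Lemma 2 give $\kappa(\theta_0)\le v$. ∎

### D. Proof of Theorem 2

We use Lemma 2. Fix $V$ with its basis $\xi$, and write $N=N_V$, $\Sigma=I+N$, and $\Pi^\perp=I-\Pi$. Then $\kappa_{\rm U}=\operatorname{tr}(\Pi\Sigma)=\operatorname{cost}(\Pi,N)$, so $\kappa\le\kappa_{\rm U}$. Also $\rho=\sup_V\|\Pi^\perp N_V\Pi\|$.

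*1) The Cramér–Rao bound.* Let $k$ be admissible, and let $Y$ consist of the first $d$ entries of $(\int k)\bar\xi$. Lemma 1 and Jensen's inequality give
$$\operatorname{cost}(k,N)\ge\int\operatorname{tr}(k\Sigma k^\top)\ge\mathbb E_\theta|Y|^2.$$
With $s=(W^*\xi_1,\ldots,W^*\xi_d)^\top$, condition (3) gives $\mathbb E_\theta Ys^\top=I_d$. Projecting onto the span of $s$ yields
$$\mathbb E_\theta|Y|^2\ge\operatorname{tr}\big[(\operatorname{Cov}_\theta s)^{-1}\big]=\kappa_{\rm CR}.$$
If equality holds for $k\equiv\Pi$, then $\bar f_1\in W^*(\operatorname{ran}\Pi)$ for all $f_1\in\operatorname{ran}\Pi$. This forces $\rho=0$. Hence $\rho>0$ implies $\kappa_{\rm CR}<\kappa_{\rm U}$.

*2) The case $\rho\le1/2$.* Put $b=1/(\frac12+i\omega)$ and $G_0=b\Pi$. The matrix $E_0=I-G_0$ is unitary. Define
$$D=E_0^*\Sigma E_0-\Sigma=-b\,\Pi^\perp N\Pi-b^*\,\Pi N\Pi^\perp.$$
Since $|b|\le2$, we have $\|D\|\le1$. For admissible $k$, the matrix $Q=G+G^*-G^*G$ is positive semidefinite, so $\operatorname{tr}Q\ge-\operatorname{tr}(QD)$. By Lemma 1,
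$$\operatorname{cost}(k,N)=\oint[\operatorname{tr}(G\Sigma G^*)+\operatorname{tr}Q]\ge\oint\big[\operatorname{tr}(G(\Sigma+D)G^*)-2\operatorname{Re}\operatorname{tr}(GD)\big].$$

The right side is convex in $G$. It equals $\kappa_{\rm U}$ at $G_0$, where $Q=0$. Since $(\Sigma+D)G_0^*-D=G_0^*\Sigma$, its derivative at $G_0$ in the direction $G-G_0$ is
$$2\operatorname{Re}\oint\operatorname{tr}[(G-G_0)G_0^*\Sigma]=2\int_0^1\operatorname{tr}[(k-\Pi)\Pi\Sigma]=0.$$
Thus every admissible kernel costs at least $\kappa_{\rm U}$.

*3) The case $\rho>1/2$.* Choose $V$ and unit vectors $e\in\operatorname{ran}\Pi$, $e'\in\ker\Pi$ with $\rho':=e'^\top Ne>\frac12$. Let $y=(e-e')/\sqrt2$ and $0<\alpha<\rho'-\frac12$. For $0<\lambda\le2\alpha$, define
$$I-G=\Big(I-\frac{\lambda yy^\top}{\alpha+i\omega}\Big)E_0 .$$
Both factors are contractions. The function $G$ is rational in $i\omega$, vanishes at infinity, and has its poles in the left half-plane. It therefore comes from a kernel $k$. Evaluating $i\omega G$ at infinity and $G$ at $i\omega=\frac12$ gives
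$$k(1)=\Pi+\lambda yy^\top,\qquad\int_0^1k=\Pi+\frac{\lambda yy^\top\Pi^\perp}{\alpha+1/2}.$$
So $k$ is admissible. Since $y^\top\Pi^\perp N\Pi y=-\rho'/2$,
$$\operatorname{cost}(k,N)=\kappa_{\rm U}+\lambda\Big(1-\frac{\rho'}{\alpha+1/2}\Big)+O(\lambda^2).$$
This is less than $\kappa_{\rm U}$ for small $\lambda$. ∎

### E. Proof of Theorem 3

Since $\mathcal H$ is finite-dimensional, every least-norm estimator lies in $(\ker W)^\perp=\operatorname{ran}W^*$ and is therefore bounded. In the first case, both assumptions thus hold and Theorem 1 applies.

In the second case, fix $\theta\in\operatorname{Int}\Lambda$. Some centered component of $\phi$ lies outside $\operatorname{ran}WW^*=(\ker W^*)^\perp$. Hence there is $f\in\ker W^*$ with $|f|<1$ and $\mathbb E_\theta[f\phi]\ne0$. The laws $P_\pm=(1\pm f)P_\theta$ have the same output distribution.

Choose a sign uniformly at random and draw the sequence independently from $P_\pm$. The past outputs are independent of the sign, so $x_t$ has conditional law $P_\theta$. Every strategy thus has expected loss at least $\mathbb E_\theta\ell(\theta,X)$ per round.

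Under either $P_\pm$, the gradient of the expected loss at $\theta$ is nonzero. So some parameter in $\Lambda$ improves on $\theta$ by a positive constant per round, and $R_T^*=\Omega(T)$. Playing a fixed $p_\theta$ gives $R_T^*=O(T)$. ∎

### F. Proof of Corollary 1

For $\lambda$-strongly convex, $G$-Lipschitz costs on a bounded convex set, [8, Theorem 3] gives a strategy in that set whose regret against every sequence of path length $V_T$ is
$$O\Big(\frac{G^2}\lambda(1+\log T)+\Big(\frac{G^4TV_T^2}\lambda\Big)^{1/3}(1+\log T)^{4/3}\Big).$$
Apply it on $\Lambda$ to the costs $\Phi(\theta)-\langle\theta,h(z_t)\rangle$. These are conditionally unbiased for the true losses, so the bound holds for the expected true regret.

Add this strategy as an expert in Lemma 4 with prior probability $1/2$, and halve the other priors. This changes only $C_\varepsilon$ in Theorem 1(a). By Lemma 4 and (10), our expected loss exceeds that of the new expert by $O(\log T)$. ∎

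## References

[1] M. Raginsky, R. Willett, C. Horn, J. Silva, and R. Marcia, "Sequential anomaly detection in the presence of noise and limited feedback," *IEEE Trans. Inf. Theory*, vol. 58, 2012; arXiv:0911.2904.

[2] J. Abernethy, P. Bartlett, A. Rakhlin, and A. Tewari, "Optimal strategies and minimax lower bounds for online convex games," in *Proc. COLT*, 2008.

[3] Y. Shtarkov, "Universal sequential coding of single messages," *Probl. Inf. Transm.*, vol. 23, 1987.

[4] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, 1996.

[5] W. Kotłowski, P. Grünwald, and S. de Rooij, "Following the flattened leader," in *Proc. COLT*, 2010.

[6] T. Weissman and N. Merhav, "Universal prediction of individual binary sequences in the presence of noise," *IEEE Trans. Inf. Theory*, vol. 47, 2001.

[7] D. Baby and Y.-X. Wang, "Optimal dynamic regret in proper online learning with strongly convex losses and beyond," in *Proc. AISTATS*, 2022.

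[8] Y. Wang, W. Yang, S. Yang, W. Jiang, Y. Wan, and L. Zhang, "From switching to dynamic regret: A simple reduction via unbiased random sequences," arXiv:2609.20968, 2026.

[9] B. Hassibi, A. H. Sayed, and T. Kailath, "$H^\infty$ optimality of the LMS algorithm," *IEEE Trans. Signal Process.*, vol. 44, 1996.

[10] B. Hassibi and T. Kailath, "Mixed least-mean-squares/$H^\infty$-optimal adaptive filtering," in *Proc. Asilomar Conf. Signals, Systems and Computers*, 1996.

[11] N. Cesa-Bianchi and G. Lugosi, *Prediction, Learning, and Games*. Cambridge Univ. Press, 2006.

[12] L. Zhang, G. Wang, J. Yi, and T. Yang, "A simple yet universal strategy for online convex optimization," in *Proc. ICML*, 2022.

[13] A. W. van der Vaart, *Asymptotic Statistics*. Cambridge Univ. Press, 1998.

[14] A. Brown, P. R. Halmos, and A. L. Shields, "Cesàro operators," *Acta Sci. Math. (Szeged)*, vol. 26, 1965.

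[15] K. Fan, "Minimax theorems," *Proc. Natl. Acad. Sci. USA*, vol. 39, 1953.
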